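# The Functional LiNGAM without Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The functional LiNGAM of Yang and Suzuki decides which of two random functions is the cause, provided that both candidate relations are linear and one of them is invertible. This paper allows the reverse relation to be any Borel map. We obtain a necessary and sufficient condition for identifiability in four settings: any bounded linear relation under a light-tail condition, any one-to-one Borel relation with a sub-Poisson cause, any Borel relation with a bounded cause, and any Borel relation with Gaussian noise. The second and third settings need a mild regularity condition. If the two functions determine no common nontrivial event, the order is unidentifiable exactly when they are jointly Gaussian after the removal of independent summands that can be read off the data. The general case follows by conditioning. We assume no densities and no smoothness. An exponential moment of any fixed order cannot replace the tail conditions. We also identify the order among several functions.

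**Keywords:** Functional data, additive noise model, Marcinkiewicz theorem, LiNGAM

## 1. Introduction

Causal discovery asks whether the joint distribution of two quantities shows which one is the cause. The LiNGAM (Shimizu et al., 2006) answers this question for linear relations with independent noise: two dependent variables with nondegenerate noise satisfy such a relation in both directions only when they are Gaussian. The reason is the Darmois-Skitovich theorem, which also holds with invertible coefficients for random vectors (Ghurye and Olkin, 1962) and in Banach spaces (see Myronyuk, 2008).

Yang and Suzuki (2022) used the last version to treat random functions, such as signals recorded from brain regions. Their Theorem 6 compares two models whose coefficients are bounded linear operators, one of which is invertible. It states that the order is identifiable exactly when one of the functions is not a Gaussian process. The later version by Yang et al. (2024) keeps linearity and invertibility. However, the regression of the cause on the effect need not be linear even if the true relation is. We therefore wish to know when *no* reverse relation has independent noise.

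For scalar variables, Hoyer et al. (2009) and Zhang and Hyvärinen (2009) studied this question through a differential equation for the logarithms of the densities. Peters et al. (2011) treated discrete variables. For random vectors, Göbler et al. (2025) derived a tensor differential equation that every smooth reversible model satisfies. These arguments do not apply to random functions, which have no Lebesgue density. In the functional setting, Lee and Li (2022) recover the order for nonlinear additive relations with Gaussian errors, and Li and Tan (2026) give a sufficient condition in terms of conditional covariance operators. To our knowledge, no necessary and sufficient condition has been published for nonlinear relations in infinite dimensions.

The contributions of this paper are the following:

- We give such a condition in separable Hilbert spaces, with an arbitrary Borel reverse relation (Theorem 12). The forward relation may be nonlinear or non-invertible.
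- We show that a Gaussian noise in either direction forces a Gaussian structure on a reversible model, with no assumption on the maps or on moments (Proposition 10).
- We identify the order among any number of functions without faithfulness (Theorem 14).
- We show that the exponent in the tail conditions is sharp: tails of order $\exp(-|x|^{1+\delta})$ suffice, and exponential tails do not.

Section 2 collects the background. Section 3 proves the main theorem and derives an ordering procedure. Section 4 gives examples, and Section 5 concludes with the cases that remain open.

## 2. Preliminaries

### 2.1 LiNGAM and Additive Noise Models

All Hilbert spaces are real and separable. Let $f_1,f_2$ be random functions in $H_1,H_2$. We compare the models

$$f_2=T(f_1)+h,\qquad h\perp\!\!\!\perp f_1, \tag{1}$$

$$f_1=S(f_2)+h',\qquad h'\perp\!\!\!\perp f_2, \tag{2}$$

where $T:H_1\to H_2$ and $S:H_2\to H_1$ are Borel maps. The functional LiNGAM is the case of bounded linear $T$ and $S$. Given (1), we call the order *identifiable* if (2) holds for no Borel map $S$.

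Below, "a function of $f$" means "almost surely equal to a Borel function of $f$". We write $\nu_v$ for the translate of a law $\nu$ by a vector $v$.

**Lemma 1** *For a law $\nu$ on $H$, the map $v\mapsto\nu_v$ is a homeomorphism onto a weakly closed set of laws.*

Proof. The map is continuous. It is one-to-one because the characteristic function of $\nu$ does not vanish near zero. If $\nu_{v_k}$ converges weakly, Prokhorov's theorem gives a compact set $K$ with $\nu(K)>1/2$ and $\nu(K-v_k)>1/2$ for all $k$. Then $v_k\in K-K$. Each limit point $v$ satisfies $\nu_v=\lim\nu_{v_k}$, so $v_k$ converges. □

Thus (2) holds if and only if the conditional law of $f_1$ given $f_2$ is almost surely a translate of one fixed law. In that case $S(f_2)$ is unique up to an additive constant. The same applies to (1).

### 2.2 Random Functions

We write $\varphi_f(t)=\mathbb E e^{i\langle t,f\rangle}$. A random function $f$ is Gaussian if every $\langle t,f\rangle$ is normal, and constants count as normal. If $(g_1,g_2)$ is Gaussian, then $g_2-\mathbb E[g_2|g_1]$ is Gaussian and independent of $g_1$. A subset of $H$ is *total* if its linear span is dense.

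**Definition 2** *Put $x_t=\langle t,f\rangle$. We use the following terms when the stated property holds for all $t$ in some total set:*

- *$f$ is **light on one side**: $\mathbb E e^{cx_t}<\infty$ for all $c>0$;*
- *$f$ is **light**: $\mathbb E e^{c|x_t|}<\infty$ for all $c>0$;*
- *$f$ is **sub-Poisson**: $\mathbb E e^{c|x_t|\log(1+|x_t|)}<\infty$ for all $c>0$;*
- *$f$ has **bounded scores**: $x_t$ is essentially bounded.*

The total set can always be taken countable. If $\mathbb E\exp(\delta\|f\|^{1+\delta})<\infty$ for some $\delta>0$, then every bounded linear image of $f$ is sub-Poisson. Every nonnegative random function in $L^2[0,1]$ is light on one side, even if it has no moments.

By Hölder's inequality, the directions $t$ with the first property form a convex cone, and those with any of the other three form a subspace. We will use the following fact:

$$\langle t,f\rangle\text{ is normal for all }t\text{ in a total convex cone}\ \Longrightarrow\ f\text{ is Gaussian}. \tag{3}$$

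Indeed, for $t_1,\dots,t_k$ in the cone, the moment generating function of $(\langle t_j,f\rangle)_j$ is entire. It agrees with that of a Gaussian vector on the positive orthant, and hence everywhere. Limits of normal variables are normal, which gives (3).

An event is *common* to $f_1,f_2$ if its indicator is both a function of $f_1$ and a function of $f_2$ (Gács and Körner, 1973). The pair has *no common part* if every common event has probability zero or one. In general, the common events are generated up to null sets by one real random variable $Z$. Let $P$ be the law of $(f_1,f_2)$, and let $P_z$ be its conditional law given $Z=z$.

**Lemma 3** *For almost every $z$, the conditional laws of $f_2$ given $f_1$ and of $f_1$ given $f_2$ are the same under $P_z$ as under $P$, and $P_z$ has no common part.*

Proof. The first claim holds because $Z$ is a function of each of $f_1,f_2$. Hence the same two kernels define the conditional expectations $E_1,E_2$ given $f_1,f_2$ in $L^2(P)$ and in $L^2(P_z)$.

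Let $u$ be bounded and Borel. By von Neumann's alternating projection theorem, $(E_1E_2)^ku$ converges in each of these spaces to the conditional expectation of $u$ given the common events. Under $P$ the limit is $\mathbb E[u|Z]$. Passing to a subsequence, we see that the limit under $P_z$ is the constant $\int u\,dP_z$ for almost every $z$. Let $u$ run through the indicators of a countable generating algebra. Then every common event of $P_z$ is independent of all events, so it is trivial. □

### 2.3 Entire Functions

For a real random variable $r$, we write $M_r(\zeta)=\mathbb E e^{\zeta r}$ whenever this is defined. Two classical results take the place of the Darmois-Skitovich theorem.

**Proposition 4 (Marcinkiewicz (1939); Ostrovskii (1962))** *If $M_r$ is entire, has no zeros, and satisfies $\log^+\log^+|M_r(\zeta)|=o(|\zeta|)$ as $\zeta\to\infty$, then $r$ is normal.*

Eremenko and Fryntov (2021) give a short proof.

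**Proposition 5 (Krein; see Rosenblum and Rovnyak (1994), Chapter 6)** *Suppose that an entire function $F\not\equiv0$ is a quotient of two bounded holomorphic functions in each of the half-planes $\pm\operatorname{Re}\zeta>0$. Then $F$ has finite exponential type, equal to the larger of the two numbers $\limsup_{\sigma\to+\infty}\sigma^{-1}\log|F(\pm\sigma)|$.*

If such an $F$ is bounded on $\mathbb R$, it has type zero, so it is constant by the Phragmén-Lindelöf principle.

## 3. Functional LiNGAM without Linearity

### 3.1 Identifiability

We call (1) *regular* if $\varphi_h$ is nonzero on a dense set or $T(f_1)$ is light. For example, (1) is regular whenever $h$ is light or infinitely divisible. We assume any one of the following conditions, none of which involves the reverse model.

- **(a)** $T$ is a bounded linear operator, and $Tf_1$ is light, or $h$ is light, or $f_2$ is light on one side.
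- **(b)** $T=\Phi\circ L$, where $L$ is a bounded linear operator into a Hilbert space and $\Phi$ is a one-to-one Borel map. Moreover, $Lf_1$ is sub-Poisson and (1) is regular.
- **(c)** $T$ is any Borel map, $f_1$ has bounded scores, and (1) is regular.
- **(d)** $T$ is any Borel map and $h$ is Gaussian.

In case (a), we put $L=T$ and let $\Phi$ be the identity. The exceptional pairs will be the following.

**Definition 6** *The pair $(f_1,f_2)$ is **essentially Gaussian** if*

$$f_1=g_1+n_1,\qquad f_2=g_2+n_2,$$

*where $(g_1,g_2)$ is Gaussian, $g_j$ is a function of $f_j$ for $j=1,2$, and $(g_1,g_2)$, $n_1$, $n_2$ are mutually independent. Its **residual law** is the law of $g_1-\mathbb E[g_1|g_2]+n_1$.*

Such a pair satisfies (2) with $S(f_2)=\mathbb E[g_1|g_2]$, because $g_1-\mathbb E[g_1|g_2]+n_1$ is independent of $(g_2,n_2)$. In particular, the residual law is determined by the pair up to translation.

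The converse rests on two statements, which we prove first:

- the tail conditions make the relevant part of the reverse noise Gaussian (Proposition 7), and
- a Gaussian noise makes the pair essentially Gaussian (Propositions 10 and 11).

The first statement uses the zeros of a moment generating function. This idea is known from the study of unbiased estimation and completeness in location families (Bondesson, 1975; Mattner, 1993).

**Proposition 7** *Suppose that (1) and (2) hold. Under (a) or (b), $Lh'$ is Gaussian. Under (c), $T(f_1)$ is a function of $f_2$.*

Proof. *Case (a).* Take $t$ in the total cone or subspace given by the tail condition, and put

$$u=\langle t,Tf_1\rangle,\qquad v=-\langle t,h\rangle,\qquad r=\langle t,Th'\rangle .$$

Then $u=a+r$ and $v=b+r$, where $a=\langle t,TS(f_2)\rangle$ and $b=a-\langle t,f_2\rangle$. We have $u\perp\!\!\!\perp v$ and $r\perp\!\!\!\perp(a,b)$. Since $\langle t,f_2\rangle=u-v$, each alternative in (a) implies that one of $M_u,M_v$ is finite on $[0,\infty)$ and that one of them is finite on $(-\infty,0]$. Choose $\delta>0$ such that $|\varphi_u|,|\varphi_v|\ge1/2$ on $[-\delta,\delta]$.

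Suppose that $M_u$ is finite on $[0,\infty)$. Then so are $M_a$ and $M_r$, and

$$M_u(\zeta)\varphi_v(\tau)=\mathbb E e^{\zeta u+i\tau v}=M_r(\zeta+i\tau)\,\mathbb E e^{\zeta a+i\tau b} \tag{4}$$

for $\operatorname{Re}\zeta\ge0$ and $\tau\in\mathbb R$. A zero of $M_r$ in this closed half-plane would make $M_u$ vanish on a vertical segment. Then $M_u$ would vanish identically, by the reflection principle if the segment lies on the boundary. Since $M_u(0)=1$, there is no such zero.

For $\zeta=\sigma\ge0$, we use $M_u=M_aM_r$ and $|\mathbb E e^{\sigma a+i\tau b}|\le M_a(\sigma)$ in (4) to obtain

$$\tfrac12M_r(\sigma)\le|M_r(\sigma+i\tau)|\le M_r(\sigma),\qquad|\tau|\le\delta . \tag{5}$$

The same argument works with $u,v$ exchanged, and in the left half-plane. Hence $M_r=e^K$ for an entire function $K$ with $K(0)=0$, and (5) holds for all real $\sigma$.

The function $V(\sigma,\tau)=K(\sigma)-\operatorname{Re}K(\sigma+i\tau)$ lies in $[0,\log2]$ for $|\tau|\le\delta$. Its Laplacian is $K''(\sigma)\ge0$. Take a smooth $\chi\ge0$ with compact support in $\{|\tau|<\delta\}$ and $\chi\ge1$ on $[0,1]\times[-\delta/2,\delta/2]$. For every $\sigma_0$, integration by parts gives

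$$\delta\int_{\sigma_0}^{\sigma_0+1}K''(\sigma)\,d\sigma\le\iint V(\sigma,\tau)\,\Delta\chi(\sigma-\sigma_0,\tau)\,d\sigma\, d\tau\le\|\Delta\chi\|_{L^1}\log 2 .$$

Thus $K(\sigma)=O(\sigma^2)$ as $|\sigma|\to\infty$. Since $|M_r(\zeta)|\le M_r(\operatorname{Re}\zeta)$, Proposition 4 shows that $r$ is normal. By (3), $Th'$ is Gaussian.

*A consequence of regularity.* Put $w=T(f_1)$, and let $\xi$ be a complex square-integrable function of $f_1$. We claim that

$$\mathbb E[\xi\,|\,f_2]=0\ \Longrightarrow\ \mathbb E[\xi\,|\,w,f_2]=0 . \tag{6}$$

The left side gives $\varphi_h(t)\,\mathbb E[\xi e^{i\langle t,w\rangle}]=0$ for all $t$. If $\varphi_h$ is nonzero on a dense set, the second factor vanishes on that set. If $w$ is light, the second factor vanishes near zero and is entire along each line through the origin in a dense subspace, so it vanishes on that subspace. In both cases it is identically zero by continuity, and hence $\mathbb E[\xi|w]=0$. Finally, $\mathbb E[\xi|w,f_2]=\mathbb E[\xi|w,h]=\mathbb E[\xi|w]$.

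*Case (b).* Take $s$ in the dense subspace given by the tail condition. Write $x=\langle s,Lf_1\rangle=a+r$, where $r=\langle s,Lh'\rangle$ and $a$ is a function of $f_2$. Then $M_a,M_r$ are entire, and

$$\mathbb E[e^{\zeta x}\,|\,f_2]=e^{\zeta a}M_r(\zeta). \tag{7}$$

If $M_r(\zeta_0)=0$, then (6) gives $\mathbb E[e^{\zeta_0x}|w,f_2]=0$. This is impossible, because $x$ is a function of $w$ by the Lusin-Souslin theorem. So $M_r$ has no zeros.

For every $c>0$ and real $\sigma$, we have $|\sigma x|\le c|x|\log(1+|x|)+|\sigma|e^{|\sigma|/c}$. Also $M_r(\sigma)\le e^{-\sigma\mathbb Ea}M_x(\sigma)$ by Jensen's inequality. Therefore

$$\limsup_{\zeta\to\infty}|\zeta|^{-1}\log^+\log^+|M_r(\zeta)|\le1/c .$$

Since $c$ is arbitrary, Proposition 4 and (3) show that $Lh'$ is Gaussian.

*Case (c).* Take $s$ such that $x=\langle s,f_1\rangle$ is bounded. Write $x=a+r$, where $r=\langle s,h'\rangle$ and $a$ is a function of $f_2$. The independent variables $a,r$ are bounded, and (7) holds.

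Let $\zeta_0$ be a zero of $M_r$ of order $m$. Differentiating (7) and applying (6), we obtain $\mathbb E[x^je^{\zeta_0x}|w,f_2]=0$ for $j<m$. Expanding $r=x-a$ gives $\mathbb E[r^je^{\zeta_0r}|w,f_2]=0$ for $j<m$. Hence, for each event $B\in\sigma(w,f_2)$,

$$F_B(\zeta)=\mathbb E[1_Be^{\zeta r}]\,/\,M_r(\zeta)$$

is entire. If $|r|\le c$, its numerator and denominator become bounded in $\pm\operatorname{Re}\zeta>0$ after multiplication by $e^{\mp c\zeta}$. Moreover, $0\le F_B\le1$ on $\mathbb R$. By Proposition 5, $F_B$ is constant, so $r\perp\!\!\!\perp(w,f_2)$.

Such $s$ form a dense subspace, so $h'\perp\!\!\!\perp(w,f_2)$. As $w=T(S(f_2)+h')$, the conditional law of $w$ given $(w,f_2)$ depends only on $f_2$. This law is the point mass at $w$, so $w$ is a function of $f_2$. □

We turn to the second statement. On the real line, location families that are also exponential families were classified by Ferguson (1962). We need a version without densities, and we obtain it from the fact that translations commute.

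**Lemma 8** *Let $\nu$ be a law on $H$, and let $g:H\to\mathbb R$ be Borel with $C(x):=\int e^{xg}d\nu\le ce^{cx^2}$ for some $c$ and all real $x$. Suppose that $e^{xg}\nu/C(x)=\nu_{v(x)}$ for a continuous map $v:\mathbb R\to H$. Then $g$ is normal under $\nu$, and $v$ is linear.*

Proof. Translating $\nu_{v(x)}$ by $v(x')$, we find

$$\frac{d\nu_{v(x)+v(x')}}{d\nu}(y)=\frac{\exp\{x\,g(y-v(x'))+x'g(y)\}}{C(x)C(x')} .$$

The left side is symmetric in $x,x'$. Comparing the pairs $(1,x')$ and $(x',1)$ gives $g(y-v(x'))=g(y)+x'D(y)$ for $\nu$-almost every $y$, where $D(y)=g(y-v(1))-g(y)$. Therefore

$$\frac{d\nu_{v(x)+v(x')}}{d\nu}=\frac{\exp\{(x+x')g+xx'D\}}{C(x)C(x')}, \tag{8}$$

and integration gives

$$\int\exp\{(x+x')g+xx'D\}\,d\nu=C(x)C(x'). \tag{9}$$

The points $(x+x',xx')$ fill the set $\{(\alpha,\beta):\beta\le\alpha^2/4\}$, whose convex hull is $\mathbb R^2$. By Hölder's inequality, the joint moment generating function of $(g,D)$ is finite everywhere. Thus (9) extends to all complex $x,x'$.

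Taking $x'=\bar x$ shows that $|C(x)|^2>0$. By Proposition 4, $g$ is normal, say with variance $\sigma^2$. Taking $x'=-x$ gives $\int e^{-x^2D}d\nu=e^{\sigma^2x^2}$ for all complex $x$, so $D=-\sigma^2$ almost surely.

Now the density (8) is proportional to $e^{(x+x')g}$. By Lemma 1, $v(x)+v(x')=v(x+x')$. Since $v$ is continuous, it is linear. □

**Lemma 9** *Suppose that (1) and (2) hold with $H_1=\mathbb R^d$ and a nondegenerate Gaussian $h'$. Then $f_1$ is Gaussian, and $T$ agrees almost everywhere with an affine map.*

Proof. After an affine change of coordinates, $h'$ has the standard normal density $\gamma$. Let $\mu$ be the law of $f_2$. Then $f_1$ has the positive bounded density $q(x)=\int\gamma(x-S(y))\mu(dy)$. The conditional law of $f_2$ given $f_1=x$ is

$$Q_x(dy)=\gamma(x-S(y))\,\mu(dy)/q(x),$$

which is continuous in $x$ in total variation. By (1), $Q_x$ is the law of $h+T(x)$ for almost every $x$. By Lemma 1, we may change $T$ on a null set so that it is continuous and this holds for all $x$.

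Fix $x_0,u\in\mathbb R^d$. For real $\theta$, we have $Q_{x_0+\theta u}=e^{\theta\langle u,S\rangle}Q_{x_0}/C(\theta)$, where

$$C(\theta)=\exp\{\theta\langle u,x_0\rangle+\theta^2|u|^2/2\}\,q(x_0+\theta u)/q(x_0).$$

Since $q$ is bounded, Lemma 8 applies. It shows that $T$ is affine on every line, and hence affine. It also shows that $S$ is Gaussian under $Q_0$. Thus $q(x)=q(0)e^{-|x|^2/2}\int e^{\langle x,S\rangle}dQ_0$ is the exponential of a quadratic polynomial, and $f_1$ is Gaussian. □

In infinite dimensions the laws $Q_x$ can be mutually singular. We therefore condition on all but finitely many scores and pass to the tail $\sigma$-field, as in the theory of Gaussian Gibbs measures (Georgii, 1988, Chapter 13).

**Proposition 10** *Suppose that (1) and (2) hold, $h'$ is Gaussian, and there is no common part. Then $f_2=g_2+n_2$, where $g_2$ is a function of $f_2$, the pair $(f_1,g_2)$ is Gaussian, and $n_2\perp\!\!\!\perp(f_1,g_2)$.*

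Proof. We may assume $\mathbb Eh'=0$. Put $w=T(f_1)$.

*Step 1: $(f_1,w)$ is Gaussian.* Let $\Pi_d$ be the orthogonal projection onto the first $d$ eigenfunctions of the covariance operator of $h'$ that have positive eigenvalues, or onto all of them if there are fewer. Put $U_d=f_1-\Pi_df_1$.

Since $U_d$ is a function of $(f_2,h'-\Pi_dh')$, we have $\Pi_dh'\perp\!\!\!\perp(f_2,U_d)$. Also $h\perp\!\!\!\perp f_1$. Thus, given $U_d=u$, the equations

$$f_2=T(\Pi_df_1+u)+h,\qquad\Pi_df_1=\Pi_dS(f_2)+\Pi_dh'$$

satisfy the assumptions of Lemma 9 for almost every $u$. So the conditional law of $(f_1,w)$ given $U_d$ is almost surely Gaussian. (If $\Pi_d=0$, it is a point mass.)

The $\sigma$-fields $\sigma(U_d)$ decrease. Let $B$ belong to all of them. Given $f_2$, the principal component scores of $h'$ are independent, and for every $d$ the event $B$ depends only on those with index greater than $d$. By Kolmogorov's zero-one law, $\Pr(B|f_2)\in\{0,1\}$. So $B$ is a common event, and it is trivial.

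By the reverse martingale theorem, the conditional law of $\langle s,f_1\rangle+\langle t,w\rangle$ given $U_d$ almost surely converges weakly to its unconditional law. The latter is therefore normal for all $s,t$.

*Step 2: the decomposition of $f_2$.* Define the bounded operator $\mathscr K$ by $\langle\mathscr Ks,t\rangle=\operatorname{Cov}(\langle s,f_1\rangle,\langle t,w\rangle)$. Step 1 and (1) give

$$\varphi_{(f_1,f_2)}(s,t)=\varphi_{f_1}(s)\varphi_{f_2}(t)e^{-\langle\mathscr Ks,t\rangle}.$$

Put $A=S(f_2)$. By (2), $\varphi_A=\varphi_{f_1}/\varphi_{h'}$, so $A$ is Gaussian. Dividing the last display by $\varphi_{h'}(s)$, we obtain

$$\varphi_{(A,f_2)}(s,t)=\varphi_A(s)\varphi_{f_2}(t)e^{-\langle\mathscr Ks,t\rangle}. \tag{10}$$

Let $A=\mathbb EA+\sum_k\sqrt{\lambda_k}\,\omega_ke_k$ be the Karhunen-Loève expansion, with $\lambda_k>0$ and independent standard normal $\omega_k$. Put $v_k=\mathscr Ke_k/\sqrt{\lambda_k}$ and $G_d=\sum_{k\le d}\omega_kv_k$. From (10),

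$$\mathbb E\exp\Big\{i\sum_{k\le d}\alpha_k\omega_k+i\langle t,f_2-G_d\rangle\Big\}=e^{-|\alpha|^2/2}\cdot\varphi_{f_2}(t)\exp\Big\{\frac12\sum_{k\le d}\langle t,v_k\rangle^2\Big\}.$$

Hence $f_2-G_d\perp\!\!\!\perp(\omega_1,\dots,\omega_d)$.

In particular, $f_2-2G_d$ has the same law as $f_2$, so $\Pr(\|G_d\|>c)\le2\Pr(\|f_2\|>c)$. On the other hand, $\mathbb E\|G_d\|^4\le3(\mathbb E\|G_d\|^2)^2$, and the Paley-Zygmund inequality gives $\Pr(\|G_d\|^2\ge\frac12\mathbb E\|G_d\|^2)\ge1/12$. It follows that $\mathbb E\|G_d\|^2=\sum_{k\le d}\|v_k\|^2$ is bounded. Thus $G_d$ converges in mean square to a function $g_2$ of $f_2$.

The limit $n_2=f_2-g_2$ is independent of the sequence $\omega=(\omega_k)$. Both are functions of $f_2$, so $\omega,n_2,h'$ are mutually independent. Therefore $(f_1,g_2)=(A+h',g_2)$ is Gaussian and independent of $n_2$. □

Applying Proposition 10 in both directions removes the need for invertibility.

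**Proposition 11** *Suppose that (1) and (2) hold with $T=\Phi\circ L$, where $L$ is bounded linear and $\Phi$ is Borel. If $Lh'$ is Gaussian and there is no common part, then $(f_1,f_2)$ is essentially Gaussian.*

Proof. Put $\bar f=Lf_1$. The pair $(\bar f,f_2)$ has no common part, and it satisfies $f_2=\Phi(\bar f)+h$ and $\bar f=LS(f_2)+Lh'$. Proposition 10 gives $f_2=g_2+n_2$, where $g_2$ is a function of $f_2$, and $(\bar f,g_2)$ is Gaussian and independent of $n_2$. With $\eta=g_2-\mathbb E[g_2|\bar f]$, the three functions $\bar f,\eta,n_2$ are mutually independent.

The pair $(\eta,n_2)$ is a function of $(\bar f,h)$, and $h\perp\!\!\!\perp f_1$. So its conditional law given $f_1$ equals its conditional law given $\bar f$. Hence $f_1,\eta,n_2$ are mutually independent.

Now consider the pair $(g_2,f_1)$, which has no common part. The equation $g_2=\mathbb E[g_2|\bar f]+\eta$ expresses $g_2$ as a function of $f_1$ plus independent Gaussian noise. In the other direction, $n_2\perp\!\!\!\perp(f_1,g_2)$ shows that the conditional law of $f_1$ given $g_2$ equals its conditional law given $f_2$. This is a translate of the law of $h'$.

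So Proposition 10 applies to $(g_2,f_1)$. It gives $f_1=g_1+n_1$, where $g_1$ is a function of $f_1$, and $(g_1,g_2)$ is Gaussian and independent of $n_1$. Finally, $n_2$ is independent of $(g_1,g_2,n_1)$, which is a function of $(f_1,g_2)$. □

We can now prove the main theorem.

**Theorem 12** *Suppose that (1) holds together with one of (a), (b), (c), (d).*

1. *If there is no common part, the order is identifiable if and only if $(f_1,f_2)$ is not essentially Gaussian.*
2. *In general, the order fails to be identifiable if and only if there is a law $\rho$ such that, for almost every $z$, $P_z$ is essentially Gaussian and its residual law is a translate of $\rho$.*

Proof. The first claim is the case of constant $Z$ in the second.

Suppose that (2) holds, and let $\rho$ be the law of $h'$. By Lemma 3, for almost every $z$, both models hold under $P_z$ with the same maps and the same noise laws, and $P_z$ has no common part. Then $P_z$ is essentially Gaussian in each case:

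- Under (a) or (b), $Lh'$ is Gaussian by Proposition 7, and we apply Proposition 11 to $P_z$.
- Under (c), $T(f_1)$ is a function of each of $f_1,f_2$ by Proposition 7, so it is constant under $P_z$. Then $f_1\perp\!\!\!\perp f_2$ under $P_z$, and we take $g_1=0$ and $g_2=0$.
- Under (d), we apply Proposition 10 to $P_z$ with the indices exchanged, and take $n_2=0$.

The conditional laws of $f_1$ given $f_2$ under $P_z$ are translates both of $\rho$ and of the residual law. So the residual law is a translate of $\rho$.

Conversely, suppose that $\rho$ is as stated. Consider the set of $y$ for which the conditional law of $f_1$ given $f_2=y$ is a translate of $\rho$. It is Borel by Lemma 1. By Lemma 3 and the remark after Definition 6, it has probability one under almost every $P_z$, and hence under $P$. Thus (2) holds. □

We now compare Theorem 12 with Theorem 6 of Yang and Suzuki (2022). For an essentially Gaussian pair, uniqueness in (1) gives a constant $c$ such that

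$$T(f_1)=\mathbb E[g_2|g_1]+c,\qquad h=\eta+n_2-c,\qquad\eta:=g_2-\mathbb E[g_2|g_1]. \tag{11}$$

If $T$ is one-to-one, then $f_1$ is a function of $g_1$, so $n_1$ is constant and $f_1$ is a Gaussian process. Likewise, $f_2$ is a Gaussian process if $S$ is one-to-one.

**Remark.** If both $T$ and $S$ are bounded linear, the structure in Theorem 12 follows from (1) and (2) without any tail condition. The classical finite-difference argument then replaces Proposition 7. With $\psi=\log\varphi$, we have near the origin

$$\psi_{f_1}(s+T^*t)+\psi_h(t)=\psi_{h'}(s)+\psi_{f_2}(t+S^*s).$$

Fix $t_0$ and put $s_0=T^*t_0$. Take differences in $(s,t)$ with the small increments $\delta(s_0,-t_0)$, $\delta(s_0,0)$ and $\delta(s_0,-S^*s_0)$. They remove every term except $\psi_{h'}$, whose third differences along $s_0$ therefore vanish near zero. So $\psi_{h'}(\theta s_0)$ is a quadratic polynomial for small $\theta$, and $\langle t_0,Th'\rangle$ is normal. Proposition 11 now applies to $P_z$ as before. Thus the tail conditions are needed only because we allow nonlinear maps.

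Theorem 12 yields criteria that do not mention the common part. We say that $h$ has a *Gaussian direction* if $h-\omega v\perp\!\!\!\perp\omega$ for some vector $v\ne0$ and some standard normal $\omega$ that is a function of $h$. For a real variable, this just means that $h$ is normal with positive variance.

**Corollary 13** *Suppose that (1) holds together with one of (a), (b), (c), (d), and that $T(f_1)$ is not a function of $f_2$. Then the order is identifiable if $h$ has no Gaussian direction, or if $T(f_1)$ has bounded scores, or if (c) holds.*

Proof. Suppose that (2) holds. Case (c) contradicts Proposition 7. In the other cases, it suffices to show that $T(f_1)$ is constant under almost every $P_z$, since it is then a function of $Z$ and hence of $f_2$.

By Theorem 12, (11) holds under $P_z$. So $T(f_1)$ is Gaussian under $P_z$, and it is constant if it has bounded scores.

Next, write $n_2=N(f_2)=N(T(f_1)+h)$ with $N$ Borel. Since $f_1\perp\!\!\!\perp(h,n_2)$, Fubini's theorem gives a point $x$ with $n_2=N(T(x)+h)$ almost surely. Hence $n_2$ and $\eta$ are functions of $h$. If $\eta\ne0$, its first principal component gives a Gaussian direction of $h$, whose law is the same under $P_z$ and $P$. If $\eta=0$, then $T(f_1)=g_2+c$ is a function of each of $f_1,f_2$, so it is constant under $P_z$. □

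### 3.2 The Procedure

Consider $p$ random functions that satisfy

$$f_k=T_k\big((f_j)_{j\in\mathrm{pa}(k)}\big)+h_k,\qquad\mathrm{pa}(k)\subseteq\{1,\dots,k-1\}, \tag{12}$$

with Borel maps $T_k$ and mutually independent $h_k$. We use the ordering procedure of Peters et al. (2014) at the level of distributions. Find a function that equals a Borel function of all the others plus noise independent of them. Place it last, delete it, and repeat.

**Theorem 14** *Suppose that, for each $j\in\mathrm{pa}(k)$, the noise $h_k$ has no Gaussian direction and is not a function of $(f_i)_{i\le k,\,i\ne j}$, and that one of the following holds:*

- *$T_k$ is continuous and affine in $f_j$ when the other parents are fixed, and $h_k$ is light;*
- *$T_k$ is one-to-one in $f_j$ when the other parents are fixed, $f_j$ is sub-Poisson, and $\varphi_{h_k}$ is nonzero on a dense set;*
- *$f_j$ has bounded scores, and $\varphi_{h_k}$ is nonzero on a dense set.*

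*Then the functions that the procedure can select at each step are exactly those with no remaining child. Hence every ordering in which the functions satisfy a model of the form (12) places each parent before its children.*

Proof. A function without children can be selected by (12). Suppose that $f_j$ can be selected and has a child. Let $k$ be its largest child, and put $C=(f_i)_{i<k,\,i\ne j}$.

No index above $k$ has $j$ as a parent. So $(f_i)_{i>k}$ is a function of $(C,f_k)$ and $(h_i)_{i>k}$, and the latter is independent of $(f_i)_{i\le k}$. Hence the conditional law of $f_j$ given $(C,f_k)$ equals its conditional law given all the other functions. This is a translate of a fixed law.

Therefore, given $C=c$, the pair $(f_j,f_k)$ satisfies both (1) and (2) for almost every $c$, with forward noise $h_k$. The tail conditions involve countably many directions and constants, so they survive conditioning. Thus (a), (b) or (c) holds, after moving a constant into the noise in the affine case.

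By Corollary 13, $h_k$ is a function of $f_k$ given $C=c$, for almost every $c$. Its conditional law given $(C,f_k)$ is then a point mass, which contradicts the assumption.

Deleting a function without children preserves all the assumptions, so induction proves the first claim. The second follows because the last function in any model of the form (12) can be selected. □

## 4. Examples

**A nonlinear reverse model where no linear one exists.** In $L^2[0,1]$, let $B_1,B_2$ be standard Brownian motions and $N$ a Poisson process, all independent. Take $T=I$, $f_1=B_1$ and $h=B_2+N$. Then $T$ is invertible, both covariance operators are one-to-one, and $f_2$ is not Gaussian. However, $N$ can be read from the jumps of $f_2$. So the pair is essentially Gaussian, and (2) holds with $S(f_2)=(f_2-N)/2$.

No bounded linear $S$ works. By uniqueness, it would satisfy $Sf_2=(B_1+B_2)/2+c$. On the event $N=0$, the full support of $B_1+B_2$ forces $S=I/2$ and $c=0$, and this fails when $N\neq0$. Identifiability in our sense is therefore strictly stronger than identifiability within the functional LiNGAM.

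**The exceptions occur in linear models too.** In $\mathbb R^2$, take $T=I$. Let $\gamma_1,\gamma_2$ be standard normal and $u_1,u_2$ uniform on $[-1,1]$, all independent.

- For $f_1=(\gamma_1,0)$ and $h=(\gamma_2,u_2)$, model (2) holds with $S(y)=(y_1/2,0)$. This pair has a non-Gaussian summand $n_2$.
- For $f_1=(u_1,0)$ and $h=(0,u_2)$, model (2) holds with $S(y)=(y_1,0)$. This pair has a common part.

Theorem 6 of Yang and Suzuki (2022) must be read as excluding such cases. The positivity assumption on the covariance operators in Yang et al. (2024) excludes these two.

**Identifiable models.** In $L^2[0,1]$, Corollary 13 gives identifiability in each of the following cases, unless the signal $T(f_1)$ can be recovered exactly from $f_2$.

- $T$ is any bounded linear operator, $h$ is bounded, and $f_1$ is arbitrary.
- $T$ is any bounded linear operator and $f_2\ge0$, with no moment assumption. Here $\langle t,h\rangle$ is bounded below for every $t\ge0$, so $h$ has no Gaussian direction.
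- $T(f)=\tanh(Lf)$ pointwise for a bounded operator $L$, $\mathbb E\exp(\delta\|f_1\|^{1+\delta})<\infty$ for some $\delta>0$, and $h$ is arbitrary.
- $T$ is any Borel map that is bounded on bounded sets, $f_1$ is bounded, and $h$ is arbitrary.

**Exponential tails do not suffice.** Let $E_1,E_2$ be independent exponential variables with rate $\lambda$. On $\mathbb R$, take $T=I$, $f_1=E_1$ and $h=-E_2$. This model is regular. The classical independence of $\min(E_1,E_2)$ and $E_1-E_2$ gives the reverse model

$$f_1=\max(f_2,0)+\min(E_1,E_2).$$

There is no common part, because the joint density is positive on $(0,\infty)\times(-\infty,0)$. The pair is not essentially Gaussian, since $f_1\ge0$ would force $g_1$ to be constant and hence $f_1\perp\!\!\!\perp f_2$. As $\lambda$ is arbitrary, none of the tail conditions in (a), (b), (c) can be replaced by an exponential moment of a fixed order.

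## 5. Conclusion

Theorem 12 extends the identifiability theorem of the functional LiNGAM to arbitrary Borel reverse relations, and to forward relations that need be neither linear nor invertible. Under its conditions, every unidentifiable model is built from a common part, a Gaussian pair, and independent summands that can be read off the data.

Three questions remain open. We do not know whether "sub-Poisson" in (b) can be weakened to "light". We do not know whether an arbitrary Borel $T$ can be allowed when the cause is sub-Poisson but unbounded. We have also not classified the reversible functional models with exponential or heavier tails. All results here concern the joint distribution, and estimation from finitely many curves is left for future work.
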